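# Time Reversal of Markovian Arrivals and the Optimal Delay-Power Tradeoff: Sharp Bounds for AWGN Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Markov arrival process and its time reversal share their autocovariance and the distribution of arrivals in every window, yet their optimal delay-power tradeoffs can differ. We determine the worst-case difference for an AWGN link with convex power and at most $A$ arrivals per timeslot. Let the bandwidth be expanded by a factor $k>1$ and the spare buffer by $\lceil\log_k A\rceil$. Then any process can be served with the power of its reversal and at most $1/(k-1)$ times its waiting time. Examples with large $A$ show that $1/(k-1)$ is optimal for every $k$, and that the buffer factor is optimal up to a constant for integer $k$. Hence, with the enlarged buffer, doubling the bandwidth always compensates for time reversal. On Shannon links no smaller expansion does so for all processes, even with any fixed multiple of the power. For i.i.d. block fading, the comparison holds in the large-buffer limit when $k$ subchannels fade independently. It can fail for every integer $k\ge2$ when they fade together.

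## I. Introduction

A transmitter saves power by holding packets and sending them at a steadier rate. The saving available at a given delay depends on the temporal structure of the traffic. That structure is usually summarized by statistics such as the autocovariance or the effective bandwidth. These statistics do not change when the traffic is played backward. In this work, we determine how much the direction of time can matter.

The delay-power tradeoff was studied through dynamic programming by Collins and Cruz [2] and by Berry and Gallager [3]. In [4], the optimal curve for Bernoulli arrivals was shown to be convex and piecewise linear. Zhao, Chen, Lee, and Shroff [1] treated Markov arrivals and proved that the optimal policies have thresholds on the queue length. They also observed numerically that arrival patterns with equal mean and covariance give different curves. Two of their patterns, $\mathcal A_1$ and $\mathcal A_3$ in [1, Section VI], have transposed doubly stochastic matrices, so each is the time reversal of the other. We ask how far such a separation can be pushed.

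The closest earlier work is by Andersen, Neuts, and Nielsen [5]. They showed that the standard traffic descriptors cannot distinguish a Markovian arrival process from its reverse, and gave examples in which the two queues behave very differently. Hajek and He [6] studied the range of queue lengths among inputs with the same mean and autocorrelation. To our knowledge, no general limit on the effect of reversal on the delay-power tradeoff was known.

Our method draws on online speed scaling. Bansal, Chan, and Pruhs [7] and Andrew, Lin, and Wierman [8] compare two schedules on the same input, using a potential function of the difference of their queues. We use a potential function of the *sum* of two queues that run in opposite directions of time. Read forward, the reversed schedule prefetches data, as in the underflow-constrained model of [9]. Measuring a loss by the extra resource that removes it follows [10].

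For AWGN channels, we first prove that a $k$-fold bandwidth expansion with a logarithmically larger buffer gives the waiting-time factor $1/(k-1)$ (Theorem 1). We then construct chains showing that this factor cannot be improved (Theorem 2) and that, for integer $k$, the logarithm is needed (Theorem 3). At equal bandwidth and delay, and with the larger buffer, the worst-case cost of reversal is exactly a factor $2^{\nu-1}$ in power when $P(s)=s^\nu$. This is 3 dB for quadratic power. For Shannon power functions the cost is unbounded. Finally, for block fading, we show that the outcome depends on whether the added subchannels fade independently (Theorems 4 and 5).

Section II gives the model. Sections III and IV contain the upper and lower bounds for AWGN channels. Section V treats block fading, and Section VI concludes.

## II. System Model

We use the model of [1]. The number of packets $a[n]$ arriving in timeslot $n$ is a stationary, irreducible, aperiodic Markov chain on a subset of $\{0,\dots,A\}$. It has transition matrix $\Gamma=[\gamma_{a,a'}]$, stationary probabilities $\phi_a$, and mean $\alpha>0$. Its **time reversal** $\hat\Gamma$ has entries
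$$\hat\gamma_{a,a'}=\phi_{a'}\gamma_{a',a}/\phi_a .$$

The transmitter holds $q[n]$ packets, sends $s[n]\le S$ of them, and keeps the backlog $b[n]$:
$$b[n]=q[n]-s[n],\qquad q[n+1]=b[n]+a[n+1].$$
We assume $S\ge A$. With buffer size $Q$, overflow is excluded by requiring $0\le b[n]\le B$. We call $B=Q-A$ the **spare buffer**.

Sending $s$ packets takes power $P(s)$, where $P$ is increasing and convex on $\{0,\dots,S\}$ and $P(0)=0$. Power functions are extended between integers by linear interpolation. Under block fading the power is $P_{h[n]}(s)$. The channel states $h[n]$ take finitely many values, are i.i.d., and are independent of the arrivals.

A policy chooses $s[n]$, possibly at random, from $(q[n],a[n],h[n])$. A steady state of a policy gives an **operating point** $(\bar P,\bar W)$. Here $\bar P$ is the average power and $\bar W=\mathbb E\,b[n]/\alpha$ is the average waiting time. The average delay in [1] equals $1+\bar W$.

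The operating points form a convex polygon, since they are a linear image of the solutions of the balance equations [1, Section III]. The long-run averages of a policy from any initial distribution also form an operating point. We write
$$W_\Gamma(P_{\rm th};P,B)$$
for the least waiting time among operating points with $\bar P\le P_{\rm th}$. It is $+\infty$ if there is no such point. The value at $B=\infty$ is the infimum over finite $B$.

For real $k>1$, a power function $\tilde P$ with maximum rate $\tilde S$ is a **$k$-fold expansion** of $P$ if
$$\tilde S\ge kS\qquad\text{and}\qquad \tilde P(ks)\le kP(s),\quad s=0,\dots,S. \tag{1}$$
For integer $k$, this holds for $k$ parallel copies of the link. It also holds when the bandwidth $N$ of a Shannon link, $P(s)=N(2^{s/N}-1)$, and its maximum rate are multiplied by $k$. Throughout, we put $\theta=1/(k-1)$.

## III. Compensating for Time Reversal over AWGN Channels

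In this section, we construct a threshold policy for the expanded link. We compare it with every reversed schedule on each sample path, and then pass to the two tradeoff curves. Fix a $k$-fold expansion $\tilde P$ of $P$, an integer $B\ge1$, and a multiplier $\mu>0$.

### A. The Threshold-Based Policy

Define the marginal costs $c_i=\mu(\tilde P(i)-\tilde P(i-1))$ for $1\le i\le\tilde S$, and
$$F(\lambda)=\sum_i(\lambda-c_i)^+=\max_{0\le s\le\tilde S}\{\lambda s-\mu\tilde P(s)\}.$$
The maximum is the same over real and integer $s$. Taking $s=kr$ and using (1), we obtain
$$\lambda r\le\mu P(r)+F(\lambda)/k,\qquad r=0,\dots,S. \tag{2}$$

We next assign a price to each buffer position $x\ge1$. Let $g_x>c_1$ be the unique solution of $F(g_x)=k\theta x$. Position $x$ lies in layer $j(x)=\lceil x/B\rceil-1$, and layer $j$ is given the rate $m_j=\min\{\lceil k^j\rceil,A\}$. The price is
$$u_x=\max\{g_x,\ c_{m_{j(x)}}\}.$$
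The sequence $u_x$ is positive, nondecreasing, and unbounded.

Merge the lists $(c_i)$ and $(u_x)$ in nondecreasing order, placing the $c_i$ first in ties. At queue length $q$, the policy $\boldsymbol F_\mu$ sends as many packets as there are $c_i$ among the first $q$ entries. It therefore sends at least $i$ packets exactly when
$$q\ge i+\#\{x:u_x<c_i\}.$$
These thresholds do not depend on $\Gamma$ or on the current arrival state.

**Lemma 1.** If $b[0]=0$, then $\boldsymbol F_\mu$ keeps $s[n]\le A$ and $b[n]\le\lceil\log_kA\rceil B$ for all $n$.

*Proof.* Let $q^\circ$ be the position of $c_A$ in the merged list. If $q[n]\le q^\circ$, then $s[n]\le A$ and $b[n]\le q^\circ-A$, so $q[n+1]\le q^\circ$. Initially, $q[1]\le A\le q^\circ$. Finally, $u_x\ge c_A$ whenever $x>\lceil\log_kA\rceil B$, so $q^\circ-A\le\lceil\log_kA\rceil B$. ∎

### B. A Sample-Path Inequality

Let $U(z)=u_1+\dots+u_z$, with $U(0)=0$. In the next lemma, $r[n]$ and $y[n]$ represent the rate and the backlog of a reversed schedule, read in forward time.

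**Lemma 2.** Let $a[n]\in\{0,\dots,A\}$, $r[n]\in\{0,\dots,S\}$, and $y[n]\in\{0,\dots,B\}$ be any sequences with
$$y[n]=y[n-1]+r[n]-a[n]. \tag{3}$$
Run $\boldsymbol F_\mu$ on the arrivals $a[n]$, and put $z[n]=b[n]+y[n]$. Then
$$b[n]+\mu\tilde P(s[n])+U(z[n])-U(z[n-1])\le\theta y[n]+\mu P(r[n]). \tag{4}$$

*Proof.* We omit the index $n$. Let $\lambda_0$ be the $q$th entry of the merged list, or $c_1$ if $q=0$. Then $c_i\le\lambda_0$ for $i\le s$, and $c_i\ge\lambda_0$ for $i>s$. Also $u_b\le\lambda_0\le u_{b+1}$, where $u_0=-\infty$. Hence
$$F(\lambda_0)=\lambda_0s-\mu\tilde P(s),\qquad F(\lambda_0)\ge k\theta b. \tag{5}$$

Put $\lambda=\lambda_0$ if $y=0$, and $\lambda=u_z$ if $y\ge1$. In both cases $\lambda\ge\lambda_0$ and $u_z\le\lambda\le u_{z+1}$. We claim that
$$F(\lambda)-F(\lambda_0)\le k\theta y+ks(\lambda-\lambda_0). \tag{6}$$

This is trivial if $y=0$. If $y\ge1$ and $u_z=g_z$, then $F(\lambda)=k\theta(b+y)$, and (6) follows from (5).

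In the remaining case, $\lambda=c_{m_j}>g_z>c_1$ with $j=j(z)$, which forces $j\ge1$. Since $y\le B$, we have $b>(j-1)B$. Thus $b\ge1$ and $u_b\ge c_{m_{j-1}}$, and the tie rule gives $s\ge m_{j-1}$. To the left of $c_{m_j}$, the slope of $F$ is at most
$$m_j-1\le km_{j-1}\le ks.$$
This proves (6).

By (3), $z[n]-z[n-1]=r-s$. Since $\lambda$ is a subgradient of the convex sequence $U$ at $z[n]$,
$$\begin{aligned}
U(z[n])-U(z[n-1])&\le\lambda(r-s)\\
&\le\mu P(r)+F(\lambda)/k-\lambda s&&\text{by (2)}\\
&\le\mu P(r)+\theta y+F(\lambda_0)/k-\lambda_0s&&\text{by (6)}\\
&=\mu P(r)+\theta y-\mu\tilde P(s)-(1-1/k)F(\lambda_0)&&\text{by (5)}.
\end{aligned}$$
By (5) again, $(1-1/k)F(\lambda_0)\ge(k-1)\theta b=b$, which gives (4). ∎

### C. The Two Optimal Tradeoff Curves

**Theorem 1.** Consider an AWGN link $P$ and a $k$-fold expansion $\tilde P$, where $k>1$. For every arrival chain $\Gamma$, every integer $B\ge1$, and every $P_{\rm th}$,
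$$W_\Gamma\big(P_{\rm th};\tilde P,\lceil\log_kA\rceil B\big)\le\frac1{k-1}\,W_{\hat\Gamma}(P_{\rm th};P,B). \tag{7}$$
When the right side is finite, the bound is met by time-sharing at most two policies $\boldsymbol F_\mu$.

*Proof.* Take a steady state $(\hat a,\hat s,\hat b)$ for $\hat\Gamma$, with operating point $(\hat P,\hat W)$. For a horizon $T$, put
$$a[n]=\hat a[T+1-n],\qquad r[n]=\hat s[T+1-n],\qquad y[n]=\hat b[T-n]. \tag{8}$$
Then $a[1],\dots,a[T]$ is a stationary chain with matrix $\Gamma$, and (3) holds.

Run $\boldsymbol F_\mu$ from $b[0]=0$ and sum (4) over $n\le T$. The potential terms add at most $U(B)$ to the right side. Take expectations, divide by $T$, and let $T\to\infty$. The operating point $(P_\mu,W_\mu)$ of $\boldsymbol F_\mu$ satisfies
$$\alpha W_\mu+\mu P_\mu\le\alpha\theta\hat W+\mu\hat P. \tag{9}$$

By Lemma 1, all these policies respect the stated buffer. They are deterministic, so they give finitely many operating points. Let $\mathcal C$ be the convex hull of these points.

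Suppose that $(\hat P,\theta\hat W)\notin\mathcal C+\mathbb R_+^2$. Then some linear function with nonnegative coefficients is strictly smaller at this point than everywhere on $\mathcal C$. A small perturbation makes both coefficients positive, contradicting (9).

Hence some point of $\mathcal C$ is coordinatewise at most $(\hat P,\theta\hat W)$. By lowering its waiting time, we may take it on the boundary of $\mathcal C$, where it is a combination of at most two vertices. ∎

For monomial power functions, the extra bandwidth can be exchanged for extra power.

**Corollary 1.** If $P(s)=s^\nu$ with $\nu>1$, then
$$W_\Gamma\big(2^{\nu-1}P_{\rm th};P,\lceil\log_2A\rceil B\big)\le W_{\hat\Gamma}(P_{\rm th};P,B).$$

*Proof.* Apply Theorem 1 with $k=2$ and $\tilde P(s)=2^{1-\nu}s^\nu$ on $\{0,\dots,2S\}$. By Lemma 1, the policies use only rates up to $A\le S$. ∎

## IV. Lower Bounds for AWGN Channels

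In this section, we show that both resources in Theorem 1 are needed. The first construction concerns the bandwidth, and the second concerns the buffer.

### A. The Bandwidth Factor

Let $f$ be increasing, strictly convex, and continuously differentiable on $[0,\infty)$, with $f(0)=0$. A link of bandwidth $N$ takes power $Nf(s/N)$ at integer rates $s$. We compare the links
$$\tilde P(s)=kNf\Big(\frac{s}{kN}\Big),\qquad P(s)=\frac{\tilde P(ks)}{k}, \tag{10}$$
both defined at integer $s$, with $S=2A$ and any $\tilde S\ge kS$. They satisfy (1). For integer $k$ we have $P(s)=Nf(s/N)$. In general, interpolation gives
$$Nf(s/N)\le P(s)\le Nf((s+1)/N). \tag{11}$$

The extremal traffic consists of a burst followed by a decreasing stream, which competes with the burst for the link. In the reversed traffic the stream comes first, and the burst drains over an idle link.

**Theorem 2.** For every such $f$, every $k>1$, and every $\epsilon\in(0,1)$, there are $N$, $\Gamma$, and $P_{\rm th}$ for which the links (10) satisfy $0<W_{\hat\Gamma}(P_{\rm th};P,A)<\infty$ and
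$$W_\Gamma(MP_{\rm th};\tilde P,\infty)>\frac{1-\epsilon}{k-1}\,W_{\hat\Gamma}(P_{\rm th};P,A) \tag{12}$$
with $M=1$. If $f(x)=2^x-1$, the same holds for any prescribed $M\ge1$.

*Proof.* See Appendix A. ∎

For $k<2$, we may take $\epsilon=2-k$. The reversed chain then meets a delay-power target at bandwidth $N$ that the original chain misses at bandwidth $kN$. A dimensioning rule based only on reversal-invariant statistics assigns both chains the same bandwidth. If such a rule is safe for every chain, it must overprovision some chains by a factor approaching two.

**Corollary 2.**

1. In Corollary 1, $2^{\nu-1}$ cannot be replaced by a smaller constant, even if $\Gamma$ has an unlimited buffer.
2. For every $M\ge1$, there are a Shannon link $P$, a chain $\Gamma$, and a budget $P_{\rm th}$ with $W_\Gamma(MP_{\rm th};P,\infty)>M\,W_{\hat\Gamma}(P_{\rm th};P,A)$.

*Proof.* For the first part, take $f(x)=x^\nu$, $k\in(1,2)$, and $\epsilon=2-k$. In (10) we have $\tilde P(s)=(kN)^{1-\nu}s^\nu$ and $P(s)\ge N^{1-\nu}s^\nu$. Thus (12) shows that the power factor $k^{\nu-1}$ is insufficient. Let $k\to2$.

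For the second part, take $\epsilon=1/2$ and $k=1+1/(2M)$. The Shannon power function of bandwidth $N$ lies between the two power functions in (10). ∎

### B. The Buffer Factor

We now construct a chain whose bursts come at shrinking intervals and stop at a random time. The reversed chain reveals each interval in advance, while the original chain does not reveal whether another burst will come.

Fix integers $k\ge2$ and $\ell\ge1$, and put
$$R=48k,\qquad B=R^{2\ell+1},\qquad T_i=R^{\ell+1-i},\qquad K=\sum_{i=1}^\ell T_i\le2R^\ell .$$
Divide $\{1,\dots,K\}$ into consecutive stages of lengths $T_1,\dots,T_\ell$. Call the last index of each stage a *burst*. Let $x_t=t+B$ if $t$ is a burst, and $x_t=t$ otherwise. These counts are distinct, and the largest is $A=B+K\le2B$.

The chain has states $0,x_1,\dots,x_K$ and the following transitions.

- From $0$, it moves to $x_1$ or stays, each with probability $1/2$.
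- From $x_t$ with $t<K$, it moves to $x_{t+1}$ if $t+1$ is not a burst.
- If $t+1$ is a burst, it moves from $x_t$ to $x_{t+1}$ with probability $1/R$, and otherwise to $0$.
- From $x_K$, it moves to $0$.

The stationary probability of $x_t$ is $\phi\pi_t$, where $\phi=\phi_{x_1}$ and $\pi_t=R^{-\#\{\text{bursts}\,\le\,t\}}$. We set
$$P_{\rm th}=3\phi\ell B^2/R^{\ell+1}.$$

**Lemma 3.** This chain has the following properties.

1. For $\hat\Gamma$, consider the policy that sends $\min\{q,\ t+B/T_i\}$ in a state $x_t$ of stage $i$. Started empty, it is empty in state $0$, keeps $b\le B$ and $q\le A$, and has $\mathbb E\,s^2\le P_{\rm th}$ in the resulting steady state.
2. Every steady state for $\Gamma$, with or without fading, satisfies
$$\sum_{t=1}^K\mathbb E[s\mid a=x_t]\ge\ell B-\mathbb E[b\mid a=x_K].$$
3. If a random variable $X\ge0$ satisfies $\sum_t\mathbb E[X\mid a=x_t]\ge\ell B/2$, then $\mathbb E X^2/k\ge2P_{\rm th}$.

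*Proof.* See Appendix B. ∎

**Theorem 3.** Let $P(s)=s^2$ and let $k\ge2$ be an integer. For arbitrarily large $A$, there are $\Gamma$, $B\in[A/2,A]$, and $P_{\rm th}>0$ such that:

1. $\hat\Gamma$ can be served on one link with power at most $P_{\rm th}$ and spare buffer $B$;
2. on $k$ parallel copies of the link with spare buffer at most $\frac1{56}B\log_kA$, every policy for $\Gamma$ takes power at least $2P_{\rm th}$, whatever its delay.

*Proof.* Use the chain above with $S=A$. The first claim is part 1 of Lemma 3.

Since $R\le k^7$, we have $A\le R^{4\ell}\le k^{28\ell}$. The spare buffer in the second claim is therefore at most $\ell B/2$. Sending $s$ packets over $k$ copies takes power at least $s^2/k$. Parts 2 and 3 of Lemma 3, with $X=s$, complete the proof. ∎

## V. Time Reversal over Block Fading Channels

In this section, the expanded link consists of $k$ copies of a block fading link, where $k\ge2$ is an integer. The transmitter observes all current channel states and divides its packets among the copies. When the copies fade independently, one timeslot of the expanded link can imitate $k$ timeslots of the original link. This gives the following extension.

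**Theorem 4.** Suppose that the $k$ copies fade independently. Let $(\hat P,\hat W)$ be an operating point of $\hat\Gamma$ on one copy, and let $\epsilon>0$. With a sufficiently large finite buffer, $\Gamma$ has an operating point on the $k$ copies with
$$\bar P\le\hat P+\epsilon,\qquad\bar W\le\frac{\hat W}{k-1}+\epsilon .$$

*Proof.* See Appendix C. ∎

The independence assumption cannot be dropped, even if we only ask for the same waiting time.

**Theorem 5.** For every integer $k\ge2$, there are a two-state fading link, a chain $\Gamma$, an operating point $(\hat P,\hat W)$ of $\hat\Gamma$, and $\epsilon>0$ with the following property. On $k$ copies that share one channel state, and with any buffer, $\Gamma$ has no operating point with $\bar P\le\hat P+\epsilon$ and $\bar W\le\hat W+\epsilon$.

*Proof.* See Appendix D. ∎

The gap $\epsilon$ in this construction is small. Theorem 5 excludes an exact comparison under common fading, but it does not exclude an approximate one.

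## VI. Conclusion

We have determined how far the optimal delay-power tradeoffs of a Markov chain and its reversal can be separated over AWGN channels. With a $k$-fold bandwidth expansion and a logarithmically larger buffer, the worst-case waiting-time ratio is exactly $1/(k-1)$. The direction of time is thus worth a factor of two in bandwidth in the worst case. The best constant in the buffer factor, and the buffer size needed under independent fading, remain open.

## Appendix A: Proof of Theorem 2

Fix $\bar x>0$, and put $\lambda_-=f'(0)$ and $\lambda_+=f'(\bar x)$. Let $\sigma$ be the inverse of $f'$ on $[\lambda_-,\lambda_+]$, and let
$$f^*(\lambda)=\lambda\sigma(\lambda)-f(\sigma(\lambda))=\int_{\lambda_-}^\lambda\sigma .$$
Then $f(x)\ge\lambda x-f^*(\lambda)$ for all $x\ge0$. Define
$$C_1=\int_{\lambda_-}^{\lambda_+}f(\sigma(\lambda))\,d\lambda,\qquad C_2=\int_{\lambda_-}^{\lambda_+}f^*(\lambda)\,d\lambda,\qquad H=f^*(\lambda_+).$$
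The integral of $\lambda\sigma(\lambda)$ equals $C_1+C_2$. By integration by parts it also equals $\lambda_+H-C_2$. Hence
$$\lambda_+H=C_1+2C_2. \tag{13}$$

*The chain.* For an integer $T\ge2$, put $\delta=(\lambda_+-\lambda_-)/T$ and $\lambda_j=\lambda_+-j\delta$. The states are
$$a_0=A=\Big\lceil\frac{NH}{\theta\delta}\Big\rceil,\qquad a_j=\lceil N\sigma(\lambda_j)\rceil\quad(1\le j\le T),$$
so that $a_T=0$. Take $T$ large enough that $H/(\theta\delta)>\bar x$. For large $N$, the $a_j$ are then strictly decreasing.

For $j<T$, the chain moves from $a_j$ to $a_{j+1}$. From $0$, it moves to $a_0$ with probability $\eta$ and otherwise stays. Let $\phi$ be the common stationary probability of $a_0,\dots,a_{T-1}$. Below, $o(1)$ refers to the iterated limit $\eta\to0$, then $N\to\infty$, then $T\to\infty$.

*A policy for $\hat\Gamma$.* A cycle of $\hat\Gamma$ visits $a_{T-1},\dots,a_1,a_0$ and then rests at $0$. Let $I=\lceil(k-1)T\rceil$ and
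$$r_i=\lceil N\sigma(\lambda_+-i\theta\delta)\rceil\quad(0\le i<I),\qquad d_i=\Big(A-\sum_{l<i}r_l\Big)^+\quad(0\le i\le I).$$
We have $1\le r_i\le A$. Since $\sigma$ is increasing, comparing the sums with integrals gives
$$d_I=0,\qquad d_i\le1+\frac{Nf^*(\lambda_+-i\theta\delta)}{\theta\delta}\quad(i<I).$$

In states $a_1,\dots,a_{T-1}$, send the whole queue. In states $a_0$ and $0$, send $d_i-d_{i+1}$ when $q=d_i>0$. The queue equals $d_0=A$ whenever $a_0$ is entered, so this covers every nonempty queue that occurs. The backlog is at most $A$, and the rate is at most $2A$.

A new cycle interrupts the draining of the burst with probability at most $\eta I$. Hence the average power is at most
$$P_{\rm th}:=\phi\Big(\sum_{j=1}^{T-1}P(a_j)+\sum_{i<I}P(r_i)+\eta IP(2A)\Big)=\frac{\phi N}{\delta}\big(kC_1+o(1)\big). \tag{14}$$
Here we used (11). The two Riemann sums contribute $C_1$ and $(k-1)C_1$, respectively. Since $f^*$ is increasing, we also have
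$$\alpha W_{\hat\Gamma}(P_{\rm th};P,A)\le\phi\sum_{i=1}^{I-1}d_i\le\frac{\phi N}{\delta^2}\big((k-1)^2C_2+o(1)\big). \tag{15}$$

*A bound for every policy for $\Gamma$.* We use weak duality. In any steady state, put $\lambda[n]=\lambda_j$ when $a[n]=a_j$. Every transition satisfies $\lambda[n+1]-\lambda[n]\ge-\delta$. Since $s[n]=a[n]+b[n-1]-b[n]$, stationarity gives
$$\mathbb E\big[\lambda[n]s[n]\big]=\mathbb E\big[\lambda[n]a[n]\big]+\mathbb E\big[(\lambda[n+1]-\lambda[n])b[n]\big]\ge\mathbb E\big[\lambda[n]a[n]\big]-\delta\alpha\bar W .$$
Moreover, $\tilde P(s)\ge\lambda s-kNf^*(\lambda)$ and $f^*(\lambda_T)=0$. Therefore
$$\begin{aligned}
\bar P+\delta\alpha\bar W&\ge\phi\sum_{j=0}^{T-1}\big(\lambda_ja_j-kNf^*(\lambda_j)\big)\\
&=\frac{\phi N}{\delta}\big((k-1)\lambda_+H+C_1+C_2-kC_2+o(1)\big)\\
&=\frac{\phi N}{\delta}\big(kC_1+(k-1)C_2+o(1)\big),
\end{aligned}$$
where the last step uses (13). This bound does not depend on the policy, the buffer, or $\tilde S$. Together with (14), it gives
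$$\alpha W_\Gamma(MP_{\rm th};\tilde P,\infty)\ge\frac{\phi N}{\delta^2}\big((k-1)C_2-(M-1)kC_1+o(1)\big). \tag{16}$$

For $M=1$, inequalities (15) and (16) prove (12). For $f(x)=2^x-1$, we have
$$f(\sigma(\lambda))=\frac{\lambda}{\ln2}-1,\qquad f^*(\lambda)=\lambda\log_2\frac{\lambda}{\ln2}-\frac{\lambda}{\ln2}+1 .$$
Thus $C_1/C_2\to0$ as $\bar x\to\infty$. Choosing $\bar x$ large at the start proves (12) for any prescribed $M$.

Finally, $W_{\hat\Gamma}(P_{\rm th};P,A)$ is finite by (15), and positive by (16) and Theorem 1. ∎

## Appendix B: Proof of Lemma 3

*Part 1.* After leaving $0$, the reversed chain runs deterministically down the indices and returns to $0$. It enters at $x_K$ or at the index just below a burst. In a stage entered below its burst, the policy sends exactly the $t$ arriving packets. In a stage entered at its burst, it sends $t+B/T_i$ packets in each of the $T_i$ timeslots and ends with no backlog. Hence $b\le B$, $q\le B+K=A$, and the queue is empty in state $0$.

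The $i$th burst has frequency $\phi R^{-i}$. Using $(t+v)^2\le2t^2+2v^2$, we obtain
$$\mathbb E\,s^2\le2\phi K^3+2\phi\sum_{i=1}^\ell R^{-i}\frac{B^2}{T_i}=2\phi K^3+\frac{2\phi\ell B^2}{R^{\ell+1}}\le P_{\rm th}.$$
The last step uses $2K^3\le16R^{3\ell}\le B^2/R^{\ell+1}$.

*Part 2.* Put $\beta_t=\mathbb E[b\mid a=x_t]$. For $t\ge2$, state $x_t$ is entered only from $x_{t-1}$. Given the current arrival state, the next arrival is independent of the backlog. Hence
$$\mathbb E[s\mid a=x_t]=\beta_{t-1}+x_t-\beta_t .$$
For $t=1$, the left side is at least $x_1-\beta_1$. Sum over $t$ and use $\sum_tx_t\ge\ell B$.

*Part 3.* Stage $i$ contributes $(T_i-1)R^{i-1}+R^i\le2R^\ell$ to $\sum_t1/\pi_t$. By the inequalities of Jensen and Cauchy–Schwarz,
$$\frac{\mathbb EX^2}{k}\ge\frac\phi k\sum_t\pi_t\,\mathbb E[X\mid a=x_t]^2\ge\frac\phi k\cdot\frac{(\ell B/2)^2}{2\ell R^\ell}=\frac{R}{24k}P_{\rm th}=2P_{\rm th}.\qquad∎$$

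## Appendix C: Proof of Theorem 4

Fix $\mu>0$. Consider draining $x$ packets over one copy, with no arrivals and with cost $\mu P_h(s)+\theta b$ per timeslot. The optimal finite-horizon costs increase with the horizon. They are bounded by the cost of sending one packet per timeslot. They are also convex in $x$, since infimal convolution and averaging preserve the convexity of sequences. Their limit $V$ is therefore nonnegative and convex, and it satisfies
$$V(x)=\mathbb E_h\min_{0\le s\le\min\{x,S\}}\big\{\mu P_h(s)+\theta(x-s)+V(x-s)\big\}. \tag{17}$$
Since $V(x)\ge\theta\sum_{j\ge1}(x-jS)^+$, the increments of $V$ tend to infinity. For large $x$, the minimizer in (17) is thus $S$ in every channel state.

*The policy.* Start each timeslot with $q_0=q$. For $i=1,\dots,k$, send on copy $i$ a minimizer $s_i$ of (17) for the queue $q_{i-1}$ and the state of that copy. Put $q_i=q_{i-1}-s_i$, so that $b=q_k$. For large $q$ the policy sends $kS\ge A$ packets, so it needs only a finite buffer.

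Let $\rho$ be the total power. The state of copy $i$ is independent of $(q_0,\dots,q_{i-1})$. Applying (17) $k$ times and using $q_i\ge b$, we obtain
$$V(q)\ge\mathbb E\big[\mu\rho+k\theta b+V(b)\mid q\big]. \tag{18}$$

*The comparison.* Couple the two systems as in (8), with $b[0]=0$ and with mutually independent channels. Put $z[n]=b[n]+y[n]$ and
$$w[n]=q[n]+y[n]=b[n-1]+\hat q[T+1-n].$$
The backlog $b[n-1]$ depends only on the arrivals and the forward channels. Hence $w[n]$ is independent of the reversed system's channel state $\hat h[T+1-n]$. The rate $r[n]$ is feasible in (17) at $x=w[n]$, and $w[n]-r[n]=z[n-1]$. Thus
$$\mathbb EV(w[n])\le\mu\hat P+\theta\,\mathbb Ez[n-1]+\mathbb EV(z[n-1]).$$
By convexity, $V(w[n])-V(z[n])\ge V(q[n])-V(b[n])$. So (18) gives
$$\mathbb EV(w[n])\ge\mu\,\mathbb E\rho[n]+k\theta\,\mathbb Eb[n]+\mathbb EV(z[n]).$$
Combine these two inequalities, average over $n\le T$, and let $T\to\infty$. Since $k\theta-\theta=1$, we obtain (9) for this policy.

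The operating points over all finite buffers form a convex subset $\mathcal C$ of $\mathbb R_+^2$, being a nested union of convex sets. Suppose that $(\hat P,\theta\hat W)$ lies outside the closure of $\mathcal C+\mathbb R_+^2$. Then a linear function with nonnegative coefficients separates it strictly. Since $\mathcal C\subseteq\mathbb R_+^2$, slightly increasing both coefficients preserves the separation. This contradicts (9). ∎

## Appendix D: Proof of Theorem 5

Use the chain of Section IV-B with $\ell=6k$ and $S=A$. Choose $\mu>0$ and $\eta\in(0,1)$ so small that
$$\tfrac32\mu P_{\rm th}\le\phi\pi_K,\qquad\eta KkA\le1 .$$
With probability $\eta$ the channel is good, and the power is $s$. Otherwise it is bad, and the power is $(1+\frac1{\mu\eta})s+s^2$. Let $\chi$ be the indicator of the good state.

In any steady state, $\mathbb Es=\alpha$ and $\chi$ is independent of $(q,a)$. Thus
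$$\mathbb E[\chi s]=\eta(\alpha+\mathbb Eb)-\mathbb E[\chi b].$$
Put $C_0=\alpha(\mu+1/\eta-1)$. On $j$ copies with a common channel state, it follows that
$$\alpha\bar W+\mu\bar P\ge C_0+\frac{\mathbb E[\chi b]}{\eta}+\frac\mu j\,\mathbb E[(1-\chi)s^2], \tag{19}$$
with equality for $j=1$.

For $\hat\Gamma$, use the policy of Lemma 3 in bad timeslots, and send the whole queue in good timeslots. By induction over time, the queue never exceeds that of the unmodified policy. Hence $q\le A=S$, so the policy is feasible, and its rates in bad timeslots are no larger than before. Since $\chi b=0$, (19) gives
$$\alpha\hat W+\mu\hat P\le C_0+\mu P_{\rm th}.$$

Suppose that an operating point of $\Gamma$ on $k$ copies satisfies $\alpha\bar W+\mu\bar P\le C_0+\frac32\mu P_{\rm th}$. Since $b\ge(q-kA)^+$, (19) gives $\mathbb E(q-kA)^+\le\frac32\mu P_{\rm th}$. Therefore
$$\mathbb E[b\mid a=x_K]\le kA+1\le2kB+1.$$
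We also have $\sum_t\mathbb E[\chi s\mid a=x_t]\le\eta KkA\le1$. By part 2 of Lemma 3, the variable $X=(1-\chi)s$ satisfies
$$\sum_t\mathbb E[X\mid a=x_t]\ge6kB-2kB-2\ge\ell B/2 .$$
Part 3 of Lemma 3 and (19) now give $\alpha\bar W+\mu\bar P\ge C_0+2\mu P_{\rm th}$, a contradiction. The theorem follows with $\epsilon=\mu P_{\rm th}/(2(\alpha+\mu))$. ∎
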